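# How far a segment can be bent in the planar quadrature surface problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniform density $a$ on a segment, Barkatou gave $a>2k$ as the condition for solving the quadrature surface problem with boundary gradient $k$. We study this threshold on Ahlfors regular arcs, for domains containing the arc. If the curvature violates the Hardy inequality $\int\kappa^2g^2\le\frac43\int g'^2$, solutions exist for some $a<2k$. Suppose instead that this inequality holds with a smaller constant and that the bending energy is finite. If the tangent is close enough to constant, in terms of these two bounds, solutions exist exactly when $a>2k$. For nearly straight arcs, $a>2k$ therefore remains necessary when the normalized bending energy is below $16/3$. Examples show that $16/3$ cannot be increased, even if the domain must contain the convex hull of the arc.

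**Keywords:** Quadrature surface, Hardy inequality, Bending energy, Fejér–Riesz inequality, Maximum principle.

## 1. Introduction

Let $a,k>0$. Let $\Gamma\subset\mathbb C$ be the image of an injective map $z:[0,L]\to\mathbb C$, parametrized by arc length, and let $\delta_\Gamma$ be length measure on $\Gamma$. Throughout, an *arc* is assumed Ahlfors regular: $\delta_\Gamma(B)\le C_\Gamma r$ for each disc $B$ of radius $r$. A *solution* of $QS(a\delta_\Gamma,k)$ is a bounded open set $\Omega\supset\Gamma$ of class $C^2$ on which the following system can be solved:
$$-\Delta u=a\delta_\Gamma\ \text{ in }\Omega,\qquad u=0\ \text{ and }\ |\nabla u|=k\ \text{ on }\partial\Omega .$$

For general sources, this problem was studied by Shahgholian [12], by Henrot [10], and by Gustafsson and Shahgholian [9]. When $\Gamma$ is a segment, the criterion of [9] gives existence for $a>24\pi k$, and Barkatou and Khatmi [3] reach $a>3.92k$. Theorem 3.1 of Barkatou's paper [2] states that $a>2k$ is necessary and sufficient. In [2] the domain must contain the convex hull of the source, which makes no difference for a segment.

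Our purpose is to find how far this theorem extends to curved sources. With $\kappa$ the curvature, put
$$\Lambda(\Gamma)=\sup_{0\ne g\in C_c^\infty(0,L)}\frac{\int\kappa^2g^2\,ds}{\int g'^2\,ds},\qquad \mathcal B(\Gamma)=L\int_0^L\kappa^2\,ds .$$
Both quantities are $+\infty$ by convention if $z\notin H^2_{loc}(0,L)$. They are scale invariant, and $\Lambda\le\mathcal B/4$ because $\max g^2\le\frac L4\int g'^2$. We call $\Gamma$ *$\delta$-flat* if, after a rotation, $z'=e^{i\theta}$ with $|\theta|\le\delta$.

We show that $a>2k$ is sufficient on every arc, and that it is not necessary when $\Lambda>4/3$. It is necessary when $\Lambda\le\Lambda_0<4/3$, $\mathcal B\le M$ and the arc is $\delta(\Lambda_0,M)$-flat (Theorem 3.1). We then show that $16/3$ is the critical bending energy for nearly straight arcs, also under the convex hull requirement of [2] (Theorem 3.2).

## 2. Preliminary results

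We normalize $k=1$. As in [1, 9], consider
$$J_a(v)=\int|\nabla v|^2+|\{v>0\}|-2a\int v\,d\delta_\Gamma,\qquad 0\le v\in H^1(\mathbb R^2).$$
We use two results of Alt and Caffarelli [1] on planar local minimizers of $\int|\nabla v|^2+|\{v>0\}|$. The positivity set has uniformly positive density at free boundary points. The free boundary is locally an analytic curve, with the positivity set on one side, and $|\nabla v|=1$ on it.

**Lemma 2.1.** *$J_a$ has a minimizer. Every minimizer $u$ is continuous, has compact support, and satisfies $-\Delta u=a\delta_\Gamma$ in $\{u>0\}$. If $u>0$ on $\Gamma$, then $\{u>0\}$ is a solution with analytic boundary. If all minimizers of $J_2$ are positive on a given compact set, so are all minimizers of $J_a$ for $a$ close to $2$.*

*Proof.* By Ahlfors regularity, the trace map $H^1\to L^1(\delta_\Gamma)$ is compact, and $\int|w|\,d\delta_\Gamma\le Cr\|\nabla w\|_2$ for $w\in H_0^1(B_r)$. The inequality $\|v\|_4\le C|\{v>0\}|^{1/4}\|\nabla v\|_2$ gives
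$$\int v\,d\delta_\Gamma\le C(1+|\{v>0\}|^{1/4})\|\nabla v\|_2 .$$
So $J_a$ is coercive and has a minimizer $u$.

If $w$ is the harmonic replacement of $u$ in $B_r$, minimality gives $\|\nabla(u-w)\|_2^2\le\pi r^2+Cr\|\nabla(u-w)\|_2$. Morrey's iteration then bounds $u$ in $C^{1/2}$, uniformly for bounded $a$. The equation is the first variation in $\{u>0\}$.

Off $\Gamma$ the results of [1] apply. They give the regularity statement and, since $|\{u>0\}|<\infty$, the compact support. Finally, as $a\to2$, minimizers of $J_a$ subconverge locally uniformly to minimizers of $J_2$. ∎

**Lemma 2.2.** *Let $u$ minimize $J_a$ and let $u(x)=0$.*

1. *If $|y-x|=d>0$, then $\min_{\overline B(y,d/2)}u\le3d$.*
2. *If $u(x+\xi)\ge\lambda\,\xi\cdot n-o(|\xi|)$ for a unit vector $n$, then $\lambda\le1$.*

*Proof.* Let $A$ be bounded and open, and let $w$ be harmonic near $\overline A$, with $|\nabla w|>1$ in $A$ and $w\le u$ on $\partial A$. We claim that $w\le u$ in $A$. For $\varphi=(w-u)_+1_A$ we have $\int\nabla w\cdot\nabla\varphi=0$, so
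$$J_a(u+\varphi)-J_a(u)\le-\int|\nabla\varphi|^2+|\{\varphi>0,\ u=0\}| .$$
Since $|\nabla\varphi|>1$ a.e. on the last set, the right side is negative unless $\varphi=0$. This proves the claim.

If (1) fails, take $w=3d\log(2d/|\cdot-y|)/\log4$ on $\{d/2<|\cdot-y|<2d\}$. The claim gives $u(x)>0$, a contradiction.

If (2) fails, assume $n=(0,1)$ and put $W(\xi)=(\lambda-2\epsilon)\xi_2+\epsilon(\xi_2^2-\xi_1^2+\frac14)$. For small $\epsilon$, we have $|\nabla W|>1$ in the unit disc and $W\le(\lambda\xi_2-\frac34\epsilon)_+$ on its boundary. The claim, applied to $rW((\cdot-x)/r)$ with $r$ small, again gives $u(x)>0$. ∎

Let $S=\{|\operatorname{Im}\zeta|<1\}$, and let $G$ be its Green function for $-\Delta$. The next lemma concerns a strengthened inequality of Fejér–Riesz–Gabriel type; see [7] for the classical ones.

**Lemma 2.3.** *Let $\psi$ be holomorphic and zero-free in $S$. Let $\gamma\subset S$ be a locally rectifiable path along which $\operatorname{Re}\zeta\to+\infty$, and put $U=2\int_\gamma G(\cdot,w)|\psi(w)|^2|dw|$. Suppose that*
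$$2\int_\gamma|\chi|^2|d\zeta|+4\int_SU\,|(\chi/\psi)'|^2\le\int_{\partial S}|\chi|^2|d\zeta| \tag{2.1}$$
*for every $\chi$ holomorphic near $\overline S$, bounded on $S$ and square integrable on $\partial S$. Then $\int_\gamma|\psi|^2|d\zeta|=\infty$.*

*Proof.* Write $\zeta=t+iy$ and $F=\chi/\psi$.

*Step 1: $\gamma$ straightens.* Take $\chi=\exp(-\frac12\epsilon^2(\zeta-T)^2-\frac i2b\zeta)$ with $\epsilon\le1$ and $b$ real. Then $|\chi|^2=\exp(-\epsilon^2(t-T)^2+\epsilon^2y^2+by)$.

For $b=0$ the right side of (2.1) is $2e^{\epsilon^2}\sqrt\pi/\epsilon$, while $\int_\gamma e^{-\epsilon^2(t-T)^2}dt\to\sqrt\pi/\epsilon$ as $T\to\infty$. Hence
$$\limsup_{T\to\infty}\Big[\int_\gamma e^{-\epsilon^2(t-T)^2}(|d\zeta|-dt)+\int_SU|F'|^2\Big]\le C\epsilon. \tag{2.2}$$
As $\epsilon$ is arbitrary, the integral of $|d\zeta|-dt$ over $\gamma\cap\{|t-T|\le R\}$ tends to $0$ for each $R$. So the translates $\gamma-T$ subconverge locally uniformly to horizontal lines $y=y_*$, with $|y_*|\le1$.

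For general $b$, (2.1) and Fatou's lemma give $2e^{by_*}\le e^{\epsilon^2}(e^b+e^{-b})$. Letting $\epsilon\to0$, then $b\to0^\pm$, shows that $y_*=0$.

*Step 2: $\psi$ varies slowly.* Fix compact rectangles $Q\Subset Q'\subset S$ with $Q\supset[-1,1]\times[-\frac12,\frac12]$. For large $T$, Step 1 gives $U\ge c\min_{Q+T}|\psi|^2$ on $Q'+T$.

Take $b=0$ and $\epsilon$ so small that $\frac12\le|\chi|\le2$ on $Q+T$. By (2.2), for large $T$,
$$\int_{Q'+T}|F'|^2\le C\epsilon\max_{Q+T}|F|^2,$$
where $C$ depends only on $Q,Q'$. Thus $|F'|\le C\sqrt\epsilon\max_{Q+T}|F|$ on $Q+T$. For small $\epsilon$ it follows that $|F'/F|\le C\sqrt\epsilon$ there.

Since $\chi'/\chi=O(\epsilon^2)$ on $Q+T$, we conclude that $\psi'/\psi\to0$ as $t\to\infty$, locally uniformly in $y$. Now $2\int_{\mathbb R}G(iy,t)\,dt=1-|y|$, so Fatou's lemma gives $T_0$ such that
$$U\ge0.4\,|\psi|^2\qquad\text{for }t\ge T_0,\ |y|\le\tfrac12 .$$

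*Step 3.* Suppose that $\int_\gamma|\psi|^2<\infty$. By Steps 1 and 2, there are arbitrarily large $T$ with $|\psi(T+iy)|^2\le1/T$ for $|y|\le\frac12$. For such a $T$ take
$$\chi^2=e^{-\epsilon\zeta}\log(1+e^\zeta),\qquad \epsilon=1/(10T).$$
On $\overline S$ the logarithm has positive real part. It equals $\zeta+O(e^{-t})$ for $t\ge0$, and it is $O(e^t)$ for $t\le0$. Therefore (2.1) gives, with $C$ independent of $T$,
$$4\int_SU|F'|^2\le C+2\int_1^\infty(\sqrt{t^2+1}-t)e^{-\epsilon t}dt\le\log T+C .$$

Increasing $T_0$ if necessary, we have $|\chi|^2\ge0.9\,t$ for $T_0\le t\le T$. For $|y|\le\frac12$ we also have $|F(T+iy)|^2\ge0.9\,T^2$ and $|F(T_0+iy)|\le C$. By Cauchy–Schwarz,
$$4\int_SU|F'|^2\ge0.36\int_{-1/2}^{1/2}\int_{T_0}^Tt\,(\partial_t\log|F|^2)^2\,dt\,dy\ge0.36\,\frac{(2\log T-C)^2}{\log(T/T_0)} .$$
The right side is $(1.44+o(1))\log T$, a contradiction. ∎

The following is a variable-radius form of the Hotelling–Naiman tube bound [11].

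**Lemma 2.4.** *Let $c:I\to\mathbb C$ and $r:I\to[0,\infty)$ be Lipschitz on a compact interval $I$, with $r=0$ at its ends. Then*
$$\operatorname{Per}\Big(\bigcup_{s\in I}B(c(s),r(s))\Big)\le\frac12\int_I\int_0^{2\pi}\big|r'+|c'|\cos\varphi\big|\,d\varphi\,ds .$$
*When $|c'|\in[\frac12,2]$ and $r'$ is small, half the inner integral equals $2|c'|+r'^2/|c'|+O(r'^4)$.*

*Proof.* Suppose first that $(c,r)$ is piecewise affine, with values $(c_i,r_i)$ at the nodes. Up to a null set, the union is that of the convex hulls $H_i$ of consecutive discs $B(c_i,r_i)$ and $B(c_{i+1},r_{i+1})$. By Cauchy's formula,
$$\operatorname{Per}H_i=\pi(r_i+r_{i+1})+\tfrac12\int_0^{2\pi}\big|r_{i+1}-r_i+|c_{i+1}-c_i|\cos\varphi\big|\,d\varphi .$$
The intersection of $H_i$ with the union of the preceding hulls contains $B(c_i,r_i)$. By the isoperimetric inequality its perimeter is at least $2\pi r_i$. The inequality $\operatorname{Per}(A\cup H)+\operatorname{Per}(A\cap H)\le\operatorname{Per}A+\operatorname{Per}H$ now gives the result by induction.

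In general, interpolate and use lower semicontinuity of the perimeter. The sets converge in measure, because $\min_s(|x-c(s)|-r(s))$ has a unit gradient a.e. and hence a null zero set. The last assertion is Taylor's formula. ∎

We now construct barriers around a slowly varying curve. Let $K(x)=\frac12\operatorname{sech}(\pi x/2)$. This is a probability density of variance $1$, with Fourier transform $\operatorname{sech}\xi$. Consider $Z:\mathbb R\to\mathbb C$ with
$$Z'=he^{i\vartheta},\qquad h=e^\ell\text{ bounded},\qquad|\vartheta|\le1,\qquad\ell\in W^{2,1}_{loc},\quad\vartheta\in H^1_{loc}.$$
For $N\ge16$, put
$$m=|\ell''|+\ell'^2+\vartheta'^2,\qquad\omega^2=e^{-|\cdot|/4}*m,\qquad\rho=\tfrac1{2N}e^{-|\cdot|/N},$$
$$\mathcal V=K*\vartheta^2-(K*\vartheta)^2,\qquad E=\ell''+\tfrac12\ell'^2+\tfrac12\mathcal V .$$

**Proposition 2.1.** *There are an absolute constant $C_0$ and numbers $\omega_N>0$ with the following property. If $\sup\omega\le\omega_N$, there are a domain $D$ lying between two analytic curves $\sigma_\pm:\mathbb R\to\mathbb C$, and a positive continuous function $v$ on $D$, such that:*

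1. *$\bigcup_xB(Z(x),h(x)/4)\subset D\subset\bigcup_xB(Z(x),2h(x))$, and $|\sigma_\pm-Z|\le2h$.*
2. *$-\Delta v=2\delta_{Z(\mathbb R)}$ in $D$. The function $v$ is smooth up to $\sigma_\pm$ and vanishes there. It also tends to $0$ at any end of $D$ where $h\to0$.*
3. *$|\nabla v(\sigma_\pm(x))|-1$ has the sign of a number $e_\pm(x)$ satisfying*
$$|e_\pm-\rho*(hE)|\le\frac{C_0}N\,\rho*(hm).$$

*For a family $Z_\tau(t)=Z(\tau t)$ satisfying these hypotheses, the curves $\sigma_\pm$ depend continuously on $\tau$, locally uniformly in $x$.*

*Proof.* Constants are absolute unless marked with $N$. Put $f=\ell+i\vartheta$. We have $|\ell'|\le C\omega$, so we may assume $|\ell'|\le1/(2N)$. Moreover,
$$|f(t)-f(x)|^2\le|t-x|e^{|t-x|/4}\omega(x)^2,\qquad|\ell'(t)-\ell'(x)|+\omega(t)^2\le2e^{|t-x|/4}\omega(x)^2 .$$
All kernels in Steps 1 and 2 are $O(e^{-|t-x|})$. These bounds therefore allow us to expand $Z'(t)/Z'(x)=e^{f(t)-f(x)}$ under the integrals, with remainders up to third order in $\omega(x)$.

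*Step 1: a conformal strip.* The kernel $K_2(x)=K*K(x)=x/(2\sinh(\pi x/2))$ is holomorphic for $|\operatorname{Im}x|<2$. Define
$$\phi(\zeta)=\int K_2(\zeta-t)Z(t)\,dt .$$
For $\zeta=x+iy$ with $|y|\le\frac32$, we get $\phi'=Z'(x)(1+O(\omega))$ and $\phi''=O(h\omega)$. Hence $\operatorname{Re}\phi'>0$, and $\phi$ is injective on this strip.

Introduce the even real kernels $j,j_1,j_2$ by
$$\hat j=\frac{\tanh^2\xi}{\xi^2},\qquad\hat j_1=\frac{\sinh\xi}{\xi\cosh^2\xi},\qquad\hat j_2=\frac\xi{\sinh\xi}.$$
They have integral $1$, the last two are smooth, and $j_2*j=j_1$. On the real axis,
$$\phi-Z=j*Z''=Z'\,(j*f'+O(\omega^2)).$$
By Rouché's theorem, $Z(t)=\phi(\gamma(t))$ with $\gamma(t)=t+\eta(t)$, where
$$\operatorname{Re}\eta=-\ell'+O(\omega^2),\qquad\operatorname{Im}\eta=-j*\vartheta'+O(\omega^2). \tag{2.3}$$
Also $\gamma'=Z'/\phi'(\gamma)=1+O(\omega)$.

Let $U=2\int G(\cdot,\gamma(t))h(t)\,dt$, extended to $|y|\le\frac32$ by odd reflection across $y=\pm1$. Then $U\asymp h$ for $|y|\le\frac12$. For $\frac12\le|y|\le\frac32$, the function $U-h(x_0)(1-|y|)$ and its first two derivatives are $O(h\omega)$ at points of abscissa $x_0$.

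*Step 2: the error in the boundary condition.* Let $p_\pm=-\partial_\nu U$ on $y=\pm1$, with $\nu$ the outer normal of $S$. Put
$$R_\pm(x)=|\phi'(x\pm i)|-p_\pm(x),\qquad R_\pm=R^s\pm R^a .$$
We have $\phi'(x\pm i)=A_0\pm iA_1$, where $A_0=K*Z'$ and $A_1=j_1*Z''$.

Let $P_\pm$ be the Poisson kernels of the two sides of $S$. The Fourier transform of $2P_\pm(iy,\cdot)$ is $\frac{\cosh\xi y}{\cosh\xi}\pm\frac{\sinh\xi y}{\sinh\xi}$. Hence
$$2P_\pm(t+\eta,x)=K(x-t)-K'(x-t)\operatorname{Re}\eta\pm j_2(x-t)\operatorname{Im}\eta+O(|\eta|^2e^{-|x-t|}).$$
Fix $x_0$. Using (2.3), we find for $x$ near $x_0$
$$|\phi'(x\pm i)|=K*h\mp h(x_0)\,j_1*\vartheta'+O(h\omega^2),$$
$$p_\pm(x)=K*h+K*h''\mp h(x_0)\,j_1*\vartheta'+O(h\omega^2).$$
These expansions can be differentiated in $x$, which enters only through smooth kernels. As $|h''|\le hm$, they give
$$R_\pm=O(h\omega^2),\qquad R_\pm'=O(h\omega^2). \tag{2.4}$$

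We need $R^s$ to one more order. Expanding the real and imaginary parts of $A_0e^{-i\vartheta(x)}$ gives $|A_0|=K*h-\frac12h\mathcal V+O(h\omega^3)$. Also $A_1/A_0=O(\omega)$ and $\operatorname{Re}(A_1/A_0)=\ell'+O(\omega^2)$. Therefore
$$\tfrac12\sum_\pm|\phi'(x\pm i)|=K*h-\tfrac12h\mathcal V+\tfrac12h\ell'^2+O(h\omega^3).$$
Next, $P_+(w,x)+P_-(w,x)=\operatorname{Re}K(x-w)$. It follows that
$$\tfrac12(p_++p_-)=K*h-\partial_x\operatorname{Re}\int\!\!\int_0^1K(x-t-r\eta(t))\,\eta(t)h(t)\,dr\,dt=K*h+K*h''+\Xi',$$
where $\Xi=O(h\omega^2)$ by (2.3).

Put $\mathcal M=\rho*(hm)$. From $h\omega^2\le e^{-|\cdot|/8}*(hm)$ we get $h\omega^2\le2N\mathcal M$ and $\rho*(h\omega^2)\le C\mathcal M$. We also have $\mathcal M\le C\omega_N^2h$.

Now use $|\rho'|=\rho/N$, $|\rho*K-\rho|\le C\rho/N$ and $h''=h(\ell''+\ell'^2)$. For $\omega_N\le1/N$ the two expansions give
$$-\rho*R^s=\rho*(hE)+O(\mathcal M/N). \tag{2.5}$$

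*Step 3: replacing the error by its average.* Let $\mathcal G$ be the centered Gaussian density of standard deviation $N^{-2}$. Define
$$\beta(\cdot,y)=-N^2\,b_y*\rho*R^s-c_y*R^a,\qquad\hat b_y=\hat{\mathcal G}\,\frac{\xi\cosh\xi y}{\sinh\xi},\quad\hat c_y=\hat{\mathcal G}\,\frac{\sinh\xi y}{\xi\cosh\xi}.$$
This function is harmonic. The multipliers are holomorphic and rapidly decreasing for $|\operatorname{Im}\xi|\le\frac54$. So $\beta$ and its first two derivatives are $O_N(\mathcal M)$ for $|y|\le\frac32$.

Since $1-\hat\rho=N^2\xi^2\hat\rho$, on $y=\pm1$ we have
$$\partial_\nu\beta=\mathcal G*(\rho*R^s-R_\pm)=\rho*R^s-R_\pm+O(\mathcal M/N).$$
The second equality follows from (2.4).

Set $V=U+\beta$. For small $\omega_N$, the zero set of $V$ in $|y|\le\frac32$ consists of two analytic graphs $y=\pm1+O_N(\mathcal M/h)$, and $V>0$ between them. On the lines $y=\pm1$,
$$|\nabla V|-|\phi'|=-\rho*R^s+O(\mathcal M/N)+O_N(\mathcal M^2/h).$$
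Near these lines, $D^2V$ and $\phi''$ are $O_N(\omega_Nh)$. Moving vertically to the graphs thus changes $|\nabla V|-|\phi'|$ by $O_N(\omega_N\mathcal M)$.

Take $D=\phi(\{V>0\})$ and $v=V\circ\phi^{-1}$, and let $e_\pm$ be the value of $|\nabla V|-|\phi'|$ on the graphs. For $\omega_N$ small enough, (2.5) gives (3). Properties (1) and (2) follow from Step 1. Continuity in $\tau$ follows from the formulas by dominated convergence. ∎

We shall apply this to $Z(t)=z(s(t))$, where $ds/dt=h=\tau g(s)^{2/3}$ for a positive function $g$. Then $\ell'=h_s$, $\ell''=hh_{ss}$ and $\vartheta'=\kappa h$, so
$$\ell''+\tfrac12\ell'^2+\tfrac12\vartheta'^2=\tfrac23h^2\Big(\frac{g''}g+\frac34\kappa^2\Big). \tag{2.6}$$

## 3. Main results

By Green's formula, a solution satisfies $k|\partial\Omega|=aL$. For a segment this forces $a>2k$. Any other arc lies in a domain of perimeter less than $2L$, so this argument no longer applies.

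**Theorem 3.1.** *Let $\Gamma$ be an Ahlfors regular arc.*

1. *For every $a>2k$, $QS(a\delta_\Gamma,k)$ has a solution with analytic boundary.*
2. *If $\Lambda(\Gamma)>4/3$, there is $a_0<2k$ such that it has such a solution for every $a>a_0$.*
3. *For all $\Lambda_0<4/3$ and $M<\infty$ there is $\delta>0$ with the following property. If $\Gamma$ is $\delta$-flat, $\Lambda(\Gamma)\le\Lambda_0$ and $\mathcal B(\Gamma)\le M$, then $QS(a\delta_\Gamma,k)$ has a solution if and only if $a>2k$.*

Thus an arc on which $a>2k$ is necessary must be of class $H^2_{loc}$. In particular, the segment is the only polygonal arc with this property. A circular arc of opening $\Theta$ has $\Lambda=\Theta^2/\pi^2$, so it admits solutions with $a<2k$ whenever $\Theta>2\pi/\sqrt3$.

**Theorem 3.2.**

1. *For every $B<16/3$ there is $\delta>0$ such that no $\delta$-flat arc with $\mathcal B\le B$ admits a solution with $a\le2k$.*
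2. *For every $B>16/3$ and $\delta>0$ there is a $\delta$-flat $C^{1,1}$ arc with $\mathcal B=B$ which, for some $a<2k$, admits a solution containing its convex hull.*

### 3.1 Proof of Theorem 3.1

We prove three propositions, again with $k=1$.

**Proposition 3.1.** *$\inf J_a<0$ if $a>2$, and also if $a=2$ and $\Lambda(\Gamma)>4/3$.*

*Proof.* Fix $0\le q\in C_c^\infty(0,L)$ and a smooth field $X:[0,L]\to\mathbb R^2$. For small $\tau>0$ put $h=\tau q$. Define tilted cones $F_s\ge0$ by the nested level sets
$$\{F_s>t\}=B\big(c_t(s),h(s)-t\big),\qquad c_t=z+\tfrac12(h^2-t^2)X,\qquad0\le t<h(s),$$
with $F_s=0$ if $h(s)=0$. Then $F_s(z(s))=h(s)$. Where $0<F_s<h(s)$, we have $|\nabla F_s|=(1+F_s\,n\cdot X(s))^{-1}$, with $n$ the outer normal of the level circle.

The function $v=\max_sF_s$ is Lipschitz, and
$$J_2(v)\le2\int|\nabla v|-4\int_0^Lh+\int_{\{v>0\}}(|\nabla v|-1)^2 .$$

For a.e. $t>0$, the set $\{h>t\}$ is a finite union of intervals. Lemma 2.4 gives
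$$\operatorname{Per}\{v>t\}\le\int_{\{h>t\}}\Big(2+\big((h^2-t^2)X\big)'\cdot z'+h'^2+O(\tau^4)\Big)ds .$$
By the coarea formula,
$$2\int|\nabla v|-4\int h\le\int\Big(2hh'^2+\tfrac43(h^3X)'\cdot z'\Big)ds+O(\tau^5).$$

At a.e. point of $\{v>0\}$, $\nabla v=\nabla F_s$ for a maximizing $s$. At such a point,
$$(|\nabla v|-1)^2\le(1+O(\tau))\,|X(s)|^2\big(h(s)+O(\tau^2)-|x-z(s)|\big)_+^2 .$$
Partition $[0,L]$ into intervals $I$. The $r$-neighborhood of $z(I)$ has area at most $2r|I|+\pi r^2$. Consequently,
$$\int_{\{v>0\}}(|\nabla v|-1)^2\le\tfrac23\tau^3\sum_I|I|\max_I|X|^2\max_Iq^3+o(\tau^3).$$
Letting $\tau\to0$ and then refining the partition, we obtain
$$\limsup_{\tau\to0}\tau^{-3}J_2(v)\le\int\Big(2qq'^2+\tfrac43(q^3X)'\cdot z'+\tfrac23q^3|X|^2\Big)ds. \tag{3.1}$$
For $a>2$ and $q\neq0$, it follows that $J_a(v)\le-2(a-2)\tau\int q+O(\tau^3)<0$ for small $\tau$.

Suppose now that $J_2\ge0$, so that the right side of (3.1) is always nonnegative. Take $q=1$ on a compact subinterval and $X$ supported inside it. Rescaling $X$ gives $|\int X'\cdot z'|\le C\|X\|_2$. Hence $z\in H^2_{loc}$.

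For general $q$, integrate by parts and let $X\to z''$ in $L^2(\operatorname{supp}q)$. This gives $\int\kappa^2q^3\le3\int qq'^2$, that is,
$$\int\kappa^2g^2\le\tfrac43\int g'^2\qquad\text{for }g=q^{3/2}.$$
For any $g\in C_c^\infty(0,L)$, apply this to $q=\varphi^2(g^2+\epsilon)^{1/3}$, where $\varphi$ is a cutoff equal to $1$ on the support of $g$. Letting $\epsilon\to0$ shows that $\Lambda\le4/3$. ∎

**Proposition 3.2.** *If $a\ge2$, every nonzero minimizer $u$ of $J_a$ is positive on the whole of $\Gamma$, endpoints included.*

*Proof.* The function $u$ cannot vanish identically on $\Gamma$, since then $J_a(u)>0$. Suppose it vanishes somewhere on $\Gamma$. After reversing the orientation if needed, $u>0$ on $z([s_0,s_1))$ and $u(z(s_1))=0$ for some $s_0<s_1$.

Let $\Omega$ be the component of $\{u>0\}$ containing this subarc, and let $\phi:\mathbb D\to\Omega$ be its universal covering map. Put $\psi=\sqrt{\phi'}$, and let $\gamma$ be a lift of the subarc. Then
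$$\int_\gamma|\psi|^2|d\zeta|\le L. \tag{3.2}$$

Let $\gamma_1$ be a compact initial piece of $\gamma$, and let $U_1$ be the Green potential in $\mathbb D$ of $2|\phi'|\delta_{\gamma_1}$. The Riesz measure of the positive superharmonic function $u\circ\phi$ dominates this measure, so $U_1\le u\circ\phi$. The potential $U_1$ is smooth near $\partial\mathbb D$, with $p=-\partial_\nu U_1>0$, and $U_1\ge c(1-|\zeta|)$.

We first show that $1/\phi'$ is bounded. Let $y=\phi(\zeta)$ and $d=\operatorname{dist}(y,\partial\Omega)$. Apply the Schwarz–Pick lemma to the branch of $\phi^{-1}$ on $B(y,d)$ that sends $y$ to $\zeta$. It gives $d\le(1-|\zeta|^2)|\phi'(\zeta)|$, and also $1-|\phi^{-1}|\ge(1-|\zeta|)/3$ on $\overline B(y,d/2)$. Lemma 2.2(1) then yields $c(1-|\zeta|)/3\le3d$, whence $|\phi'|\ge c/18$.

By Fatou's theorem and the boundary uniqueness theorem, $\phi'$ has a finite nonzero nontangential limit at a.e. $\xi\in\partial\mathbb D$. At such a point $\phi$ has a nontangential limit $x$. We have $x\in\partial\Omega$ because $\phi$ is a covering map, so $u(x)=0$.

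In each Stolz angle, $\phi(\zeta)=x+\phi'(\xi)(\zeta-\xi)+o(|\zeta-\xi|)$. By Rouché's theorem, the images of these angles contain truncated sectors at $x$ of opening arbitrarily close to $\pi$. From $u\circ\phi\ge U_1$ and $u\ge0$ we deduce the hypothesis of Lemma 2.2(2), with $\lambda=p(\xi)/|\phi'(\xi)|$. Thus $p\le|\phi'|$ a.e.

Let $\chi\in H^2(\mathbb D)$, the Hardy space. Then $F=\chi/\psi\in H^2(\mathbb D)$. Integrate the Riesz representation of $|F|^2$ against $2|\phi'|\delta_{\gamma_1}$ to get
$$2\int_{\gamma_1}|\chi|^2|d\zeta|+4\int_{\mathbb D}U_1|F'|^2=\int_{\partial\mathbb D}p\,|F|^2|d\zeta|\le\int_{\partial\mathbb D}|\chi|^2|d\zeta| .$$
Let $\gamma_1$ increase to $\gamma$. Taking $\chi=1$ shows that $\gamma$ has finite length. It therefore converges to a point, which lies on $\partial\mathbb D$ because $z(s_1)\notin\Omega$.

Map $\mathbb D$ onto $S$, sending this point to $+\infty$. Transform $\chi$ and $\psi$ as half-order differentials, as in [8]; that is, compose with the map $S\to\mathbb D$ and multiply by the square root of its derivative. All the integrals are invariant, so we obtain (2.1). Lemma 2.3 now contradicts (3.2). ∎

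Propositions 3.1 and 3.2, with Lemma 2.1, prove parts (1) and (2) of the theorem. For part (3) we use sub- and supersolution comparison, as in [10].

**Proposition 3.3.** *For $\Lambda_0<4/3$ and $M<\infty$ there is $\delta>0$ such that no $\delta$-flat arc with $\Lambda\le\Lambda_0$ and $\mathcal B\le M$ admits a solution with $a\le2$.*

*Proof.* Assume $L=1$ and $\delta\le1$, and extend $z$ to $\mathbb R$ by its tangent rays. The constants below depend only on $\Lambda_0$ and $M$.

Choose $b>3/4$ with $b\Lambda_0<1$. The form $\int(w'^2-b\kappa^2w^2)$ is coercive on $H_0^1(0,1)$. So there is $w\in H^1_0(0,1)$ with $-w''-b\kappa^2w=1+b\kappa^2$, and testing with its negative part shows that $w\ge0$. The function $g=1+w$ satisfies
$$-g''=b\kappa^2g+1,\qquad1\le g\le C,\qquad|g'|\le C .$$
Continue $g$ as a $C^1$ function with $g''=-1$ on $[-r,0]$ and $[1,1+r]$, for a small fixed $r>0$. Then extend it to $\mathbb R$ with $\frac14\le g\le C$, $|g'|\le C$, and $|g''|\le C$ off $[0,1]$.

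Take $h=\tau g^{2/3}$. Then $m\le C\tau^2(1+\kappa^2)$, and so $\omega^2\le C\tau$ for $\tau\le1$. For $s\in[-r,1+r]$, the expression (2.6) is at most $-c\tau^2(1+\kappa^2)$.

Put $W(x)=\int_{|x|}^\infty tK(t)\,dt$, which has integral $1$. Cacoullos's variance bound [5] reads $\mathcal V\le W*\vartheta'^2$. It follows by applying Cauchy–Schwarz to
$$\mathcal V(x)=\iint_{t<t'}K(x-t)K(x-t')\,(\vartheta(t')-\vartheta(t))^2\,dt\,dt' .$$
Since $|\ell'|\le1/(2N)$ for small $\tau$, this gives $\rho*(h\mathcal V)\le(1+C/N)\,\rho*(h\vartheta'^2)$. Proposition 2.1 therefore yields
$$e_\pm\le\rho*\Big[h\Big(\ell''+\tfrac12\ell'^2+\tfrac12\vartheta'^2+\tfrac CNm\Big)\Big].$$

Fix $N$ large. The bracket is at most $-c\tau^3$ for $s\in[-r,1+r]$, and at most $C\tau^3$ elsewhere. If $s(x)\in[-r/2,1+r/2]$, the second region is at distance at least $c/\tau$ from $x$. Hence there is $\tau_0>0$ such that the barriers $(D_\tau,v_\tau)$ satisfy
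$$|\nabla v_\tau(\sigma_\pm(x))|<1\qquad\text{for }0<\tau\le\tau_0,\ \ s(x)\in[-r/2,1+r/2]. \tag{3.3}$$
We also take $\tau_0$ small compared with $r$.

Let $(\Omega,u)$ be a solution with $a\le2$. Each component of $\Omega$ meets $\Gamma$, so $\Omega$ is connected. Its perimeter is $a\le2$. For $x\in\Omega$, the triangle with vertices $x,z(0),z(1)$ thus has perimeter at most $2$. Since $|z(1)-z(0)|\ge\cos\delta$, the set $\Omega$ lies within $C\delta$ of $\Gamma$.

For small $\delta$ it follows that $\overline\Omega\subset D_{\tau_0}$. This inclusion fails for small $\tau$. Decrease $\tau$ until $\partial D_\tau$ first touches $\partial\Omega$.

In $\Omega$, the function $v_\tau-u$ is superharmonic with nonnegative boundary values, so it is nonnegative. At the contact point both functions vanish, and therefore $|\nabla v_\tau|\ge|\nabla u|=1$. But this point lies within $C\delta$ of $\Gamma$, so (3.3) applies to it. This is a contradiction. ∎

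### 3.2 Proof of Theorem 3.2

Part (1) follows from Proposition 3.3 and $\Lambda\le\mathcal B/4$. For part (2), we construct an arc with rapidly alternating curvature and use the barriers as subsolutions.

*The arc.* Let $s\in[-\frac12,\frac12]$, and fix small $\alpha,\epsilon>0$. Divide $[-\alpha,\alpha]$ into $4n$ equal intervals. On them put $\kappa=\pm\sqrt{B/(2\alpha)}$, repeating the sign pattern $+,-,-,+$. Put $\kappa=0$ elsewhere.

The resulting arc $\Gamma_n$ has $\mathcal B=B$, and $\kappa^2$ does not depend on $n$. Its two straight ends lie on one line, which we take as the real axis. Moreover, $|\theta|\le C/n$ and $|\operatorname{Im}z|\le C/n^2$. From now on, constants may depend on $B,\alpha,\epsilon$, but not on $n$, $N$ or $\tau$.

*The profile.* With $d=\frac12-|s|$, define
$$g=d^{3/2}(d+\epsilon)^{-1/2}\quad(|s|\ge\alpha),\qquad g=g(0)\cos\mu s\quad(|s|\le\alpha).$$
Choose $g(0)$ and $\mu\in(0,\pi/(2\alpha))$ so that $g$ is $C^1$. The condition on $\mu$ is
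$$\mu\tan\mu\alpha=\frac3{2d}-\frac1{2(d+\epsilon)}\qquad\text{at }d=\tfrac12-\alpha .$$
The right side tends to $2$ as $\alpha,\epsilon\to0$, and $2<3B/8$. We may therefore arrange that $\mu^2\alpha\le\mu\tan\mu\alpha<3B/8$. This means that $\mu^2<\frac34\kappa^2$ on $[-\alpha,\alpha]$. Outside that interval, $g''/g=\frac34\big(\frac1d-\frac1{d+\epsilon}\big)^2$.

Thus $q=g^{2/3}$ is $C^{1,1}$ and comparable to $d$, and
$$q^2\Big(\frac{g''}g+\frac34\kappa^2\Big)\ge c>0 . \tag{3.4}$$
Multiplying $g''+\frac34\kappa^2g>0$ by $g$ and integrating shows that $\Lambda(\Gamma_n)>4/3$. By Propositions 3.1 and 3.2, every minimizer $u$ of $J_2$ gives a solution $\Omega=\{u>0\}$ containing $\Gamma_n$.

*The subsolutions.* Take $h=\tau q$. The parameter $t$ ranges over $\mathbb R$, with $h\to0$ at both ends, and $m\le C\tau^2$.

Let $\mathcal T$ be the set of values of $t$ where $\kappa$ jumps. Off $\mathcal T$ we have $|\vartheta'|\le C\tau$ and $|\vartheta''|\le C\tau^2$. Since $K$ has variance $1$, Taylor's formula gives
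$$\mathcal V=\vartheta'^2+O\big(\tau^3+\tau^2e^{-\operatorname{dist}(\cdot,\mathcal T)}\big).$$
For $\tau\le\tau_0:=c_1/(nN)$, with $c_1$ small, the points of $\mathcal T$ are at least $N$ apart. On intervals of length $N$, both $\rho$ and $h$ vary by bounded factors when $n$ is large. Hence
$$\rho*\big(he^{-\operatorname{dist}(\cdot,\mathcal T)}\big)\le\tfrac CN\,\rho*h .$$
Combining this with (2.6), (3.4) and Proposition 2.1, we get
$$e_\pm\ge(c-C/N-C\tau)\,\tau^2\,\rho*h .$$
Fix $N$ large, and then take $n$ large. For all $\tau\le\tau_0$ we obtain $|\nabla v_\tau|>1$ on the curves $\sigma_\pm$. These two curves and the endpoints of $\Gamma_n$ form $\partial D_\tau$.

*Conclusion.* For small $\tau$ we have $\overline D_\tau\subset\Omega$. Suppose that, as $\tau$ increases to $\tau_0$, there is a first contact with $\partial\Omega$. It cannot occur at an endpoint of $\Gamma_n$, since these lie in $\Omega$. The function $u-v_\tau$ is harmonic in $D_\tau$ with nonnegative boundary values. So $|\nabla v_\tau|\le|\nabla u|=1$ at the contact point, which is impossible. Therefore $\overline D_{\tau_0}\subset\Omega$.

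The convex hull of $\Gamma_n$ lies in a rhombus whose long diagonal joins the endpoints and whose short diagonal has length $C/n^2$. Each point of the hull is thus within $Cn^{-2}q(s)$ of some $z(s)$. For large $n$ we have $Cn^{-2}<\tau_0/4$, so Proposition 2.1(1) places the hull in $\overline D_{\tau_0}$.

Every minimizer of $J_2$ is therefore positive on the hull. By Lemma 2.1, the same holds for $J_a$ when $a<2$ is close to $2$. Finally, $\Gamma_n$ is $\delta$-flat for large $n$. ∎

## 4. Final remarks

**Remark 4.1.** For a segment, Theorem 3.1 gives the existence statement of [2] by an independent argument. We have not used Proposition 3.2 of [2], which asserts that the domain associated with $[-1,1]$ contains the unit disc. A solution has perimeter $2a/k$, so it cannot contain that disc when $a\le\pi k$.

The general criterion $\int f>k|\partial C|$ recalled in [2], where $C$ is the convex hull of the source $f$, was shown to be insufficient in $\mathbb R^3$ by Barkatou, Khatmi and El Morsalani [4]. Their example uses an off-center concentration of mass. Here the density is uniform, and it is the necessity of $a>2k$ that fails.

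**Remark 4.2.** The condition $\Lambda>4/3$ says that the Dirichlet form of $-d^2/ds^2-\frac34\kappa^2$ takes negative values. This resembles the bound states created by bending a quantum waveguide [6], where the effective potential is $-\frac14\kappa^2$. Here the operator acts on the power $3/2$ of the thickness of the domain, as (2.6) shows. The title of the recent preprint [13] also suggests a Hardy threshold for a Bernoulli problem. We have not seen its arguments and use nothing from it.

**Remark 4.3.** We do not decide the borderline case $\Lambda=4/3$. Nor do we prove nonexistence for arcs that are far from straight or have infinite bending energy. The solutions in Theorem 3.1 contain the arc; containment of its convex hull is claimed only for the examples of Theorem 3.2.
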